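\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sys}{\mathcal{S}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\usem}[1]{[\![#1]\!]^{\mathsf{u}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\LU}{\mathrm{LU}}
\newcommand{\RU}{\mathrm{RU}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\RI}{{\wedge}\mathrm{R}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\RInd}{\mathcal{R}_{\mathsf{Id}}}
\newcommand{\RIndsl}{\mathcal{R}_{\mathsf{Id}}^{\mathsf{sl}}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\Block}{\mathbf{B}}
\newcommand{\Strat}{\mathbf{S}}

\begin{document}

\title{Cyclic Proofs for Restricted Inductive Entailments:
A Short Proof of Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
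We give a short proof of the theorem of Iosif and Serban that their
cyclic proof system is complete for entailments between first-order
inductive predicates, when the inductive system is non-filtering,
non-overlapping and has the finite variable instantiation property. As
in the original argument, the last property covers all Skolem
witnesses; we show that the theorem fails otherwise. The proof consists
of one lemma, which reduces a valid entailment to valid entailments of
the same form, and the pigeonhole principle. We keep the original rules
and search strategy, and remove the ranking hypothesis from both
completeness and soundness. For Separation Logic, the method gives
completeness with respect to unfolding trees under one further
condition, on the allocation of goal variables, which cannot simply be
omitted.
\end{abstract}

\section{Introduction}

Tree languages and the shapes of recursive data structures are commonly
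specified by inductively defined predicates. Comparing two such
specifications is an \emph{entailment} problem: does every object
generated by one predicate belong to one of several others? A
\emph{cyclic proof} answers this question by unfolding the definitions
until each remaining obligation is trivial or repeats an earlier one.

Entailment is undecidable in general. Iosif and Serban \cite{IS17}
introduced a cyclic proof system $\RInd$ and proved that, in any
first-order interpretation, it is complete for inductive systems that
are ranked, non-filtering, non-overlapping and have the finite variable
instantiation (fvi) property. Moreover, the proofs can be required to
follow a fixed strategy \cite[Theorem 4]{IS17}.

Their argument studies all the ways in which a proof search can fail.
It shows that a sequent has finitely many maximal, irreducible and
structured derivations, and establishes an invariant on the shape of
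the sequents in them. It then extracts a counterexample by induction on
sets of derivations, using an order obtained from Higman's Lemma
\cite[Lemmas 1, 8--10]{IS17}. Two further case analyses show that a
derivation which does not fail is a proof, and that it follows the
strategy.

In this paper we construct the proof directly. One pass through the
strategy reduces a valid entailment between predicates to other valid
entailments between predicates (Lemma~\ref{lem:round}). There are
finitely many of these, so every branch closes or repeats. This gives
the completeness theorem for non-filtering, non-overlapping systems
with the fvi property, ranked or not (Theorem~\ref{thm:complete}).
Failed derivations are never considered, and no external theorem is
needed. Soundness holds for all systems, by a minimal counterexample
argument (Theorem~\ref{thm:sound}).

We take the fvi property in the sense in which \cite{IS17} explains and
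uses it, namely that every Skolem witness is one of the permitted
substitutions. The displayed definition there leaves this clause out,
and the theorem is false without it (Example~\ref{ex:fvi}). We also
treat the adaptation of $\RInd$ to Separation Logic. There our
completeness result needs a hypothesis absent from \cite{IS17}, for a
reason shown in Example~\ref{ex:sl}.

\subsubsection*{Related Work}

Closing a branch at a repetition, and deducing completeness from the
finiteness of the set of goals, is a known method. Brandt and Henglein
\cite{BH98} use it for recursive types. Hosoya, Vouillon and Pierce
\cite{HVP05}, building on Aiken and Murphy \cite{AM91}, give a complete
top-down inclusion algorithm for tree automata, which splits the
inclusion of a product in a union of products. The split for arbitrary
arities is \cite[Theorem 1]{HLSV11}, on which $\RInd$ is modelled. We
reprove the few lines of it that we need.

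Closest to our argument is that of Tatsuta, Nakazawa and Kimura
\cite{TNK18}, who combine the choice of valid antecedents (selective
local completeness) with a finite set of normal forms. Their calculus,
like that of Echenim and Peltier \cite{EP22}, is a different one,
designed for Separation Logic. Our contribution is to show that this
method proves the theorem of \cite{IS17}, strategy included, with a
single lemma. The first-order results of Iosif and Serban also appeared
in \cite{IS18}; our comparisons and numbering refer only to the arXiv
text \cite{IS17}.

Measuring a counterexample by how it is generated comes from the
approximants of Brotherston and Simpson \cite{BS11}. In our case one
natural number suffices, much as the size of the heap does in
\cite{TNK18}.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Fix a many-sorted first-order signature
and an arbitrary interpretation of it. We write $\nu\models\phi$ if the
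valuation $\nu$ satisfies $\phi$ in this interpretation, and
$\phi\models\psi$ if every valuation satisfying $\phi$ satisfies
$\psi$. Conjunctions are identified with their sets of conjuncts, and
the empty conjunction is $\top$.

An \emph{inductive system} $\sys$ is a finite set of rules
\begin{equation}\label{eq:rule}
p(\vx)\leftarrow\phi(\vx,\vx_1,\ldots,\vx_n),\,
p_1(\vx_1),\ldots,p_n(\vx_n)\qquad(n\geq0),
\end{equation}
where $\vx,\vx_1,\ldots,\vx_n$ are disjoint tuples of distinct
variables. The atom $p(\vx)$ is the \emph{goal}. The \emph{body}
consists of the \emph{subgoals} $p_i(\vx_i)$ and the \emph{constraint}
$\phi$, a quantifier-free formula over these variables that contains no
inductive predicate.

The least solution of $\sys$ assigns to $p$ the set $\sem{p}$ of tuples
$a$ such that $p(a)$ is generated by a finite tree of rule instances.
We denote by $|a|_p$ the least number of vertices in such a tree. In
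the least solution, $p(\vx)$ is equivalent to the disjunction of its
bodies, with the subgoal variables existentially quantified.

A \emph{sequent} $\Gamma\vdash\Delta$ is a pair of finite sets of
formulae. A \emph{counterexample} to it is a valuation that, in the
least solution, satisfies all of $\Gamma$ and none of $\Delta$. A
sequent without counterexamples is \emph{valid}. A sequent is
\emph{basic} if it has the form $p(\vx)\vdash q_1(\vx),\ldots,q_k(\vx)$,
with $k\geq0$, predicates from $\sys$ and distinct variables $\vx$. Its
validity is the entailment $\sem{p}\subseteq\bigcup_{i}\sem{q_i}$.

\section{Cyclic Proofs for First-Order Entailments}

In this section we recall the rules and the restrictions of
\cite{IS17}, and state the results. Their proofs are in the appendix.

\subsection{Inference Rules}

By a \emph{pair of constraints} we mean the constraints
$\phi(\vx,\vx_1,\ldots,\vx_n)$ and $\psi(\vx,\vy_1,\ldots,\vy_m)$ of
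two rules, possibly the same, whose goals have the same argument sorts.
They are renamed so that they share exactly their goal variables. With
$\vy=(\vy_1,\ldots,\vy_m)$, let $\Sk(\phi,\psi)$ be the set of
substitutions $\theta$, of terms over $\vx,\vx_1,\ldots,\vx_n$ for
$\vy$, such that $\phi\models\psi\theta$.

The rules of $\RInd$ are listed below, each read from its consequent to
its antecedents.

\begin{description}
\item[$(\LU)$] Choose an atom $p(\vx)$ on the left. For each rule for
$p$ there is one antecedent, in which the atom is replaced by the body,
with fresh subgoal variables.

\item[$(\RU)$] Replace a member $p(\vx)$ of the right-hand side by the
formulae $\exists\vy\,.\bigwedge R$, where $R$ ranges over the bodies
for $p(\vx)$, with fresh subgoal variables $\vy$.

\item[$(\RD)$] Let $\Gamma=\{p_1(\vx_1),\ldots,p_n(\vx_n)\}$, let
$\phi,\psi_j$ be constraints and let $\Q_j$ be conjunctions of predicate
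atoms. The rule is
\[
\frac{\Gamma\vdash\{\Q_j\theta\mid j\in J,\ \theta\in S_j\}}
{\phi,\Gamma\vdash\{\exists\vy_j\,.\,\psi_j\wedge\Q_j\mid j\in[k]\}}
\]
where $J\subseteq[k]$, $\phi\not\models\bigvee_{j\notin J}\exists
\vy_j.\psi_j$ and, for each $j\in J$, we have
$\phi\models\exists\vy_j.\psi_j$ and $S_j\subseteq\Sk(\phi,\psi_j)$.

\item[$(\RI)$] The sequent
$\Gamma\vdash p(\vx)\wedge q(\vx)\wedge\Q,\Delta$ has the antecedents
$\Gamma\vdash p(\vx)\wedge\Q,\Delta$ and
$\Gamma\vdash q(\vx)\wedge\Q,\Delta$.

\item[$(\SP)$] The consequent has the form
\begin{equation}\label{eq:split}
p_1(\vx_1),\ldots,p_n(\vx_n)\vdash
\{q^\ell_1(\vx_1)\wedge\cdots\wedge q^\ell_n(\vx_n)\mid\ell\in[k]\},
\end{equation}
with $n\geq1$ and disjoint tuples $\vx_i$. For each function
$f:[k]\to[n]$ we choose one index $i\in[n]$, and take as an antecedent
\[
A(f,i):\qquad p_i(\vx_i)\vdash\{q_i^\ell(\vx_i)\mid f(\ell)=i\}.
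\]

\item[$(\AX)$] Close $\Gamma\vdash\Delta$ if
$\bigwedge\Gamma\models\bigvee\Delta$ holds with the inductive
predicates left uninterpreted.

\item[$(\ID)$] Close $\Gamma\theta\vdash\Delta'\theta$, where $\theta$
is an injective renaming of variables, if an ancestor, called the
\emph{pivot}, carries $\Gamma\vdash\Delta$ with
$\Delta\subseteq\Delta'$. The path from the pivot (inclusive) to the
closed vertex must contain an application of $(\LU)$.
\end{description}

As in \cite{IS17}, each tuple of sorts has an auxiliary universal
predicate $u$, with the single rule $u(\vx)\leftarrow\top$. Before
$(\SP)$, a conjunction that has no atom with arguments $\vx_i$ is
\emph{padded} with $u(\vx_i)$. Padding preserves meaning and does not
count as an inference. The restrictions below are not imposed on these
auxiliary rules.

A \emph{derivation} is a finite tree of inferences, possibly with open
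leaves. A \emph{proof} is a derivation whose leaves are all closed by
$(\AX)$ or $(\ID)$. The \emph{label} of a branch is the sequence of
rules applied on it, from the root. The strategy $\Strat$ of
\cite{IS17} is the regular language given by
\[
\Block=\LU\cdot\RU^*\cdot\RD\cdot\RI^*\cdot\SP?\,,\qquad
\Strat=\Block^*\cdot\LU?\cdot\RU^*\cdot(\AX\mid\ID).
\]
An \emph{$\Strat$-proof} is a proof in which every branch has its label
in $\Strat$.

\subsection{Restrictions on the Constraints}

The first restriction lets us choose values for the subgoals
independently.

\begin{definition}\label{def:nf}
$\sys$ is \emph{non-filtering} if, for each rule \eqref{eq:rule} and all
$a_1\in\sem{p_1},\ldots,a_n\in\sem{p_n}$, some $\nu\models\phi$ has
$\nu(\vx_i)=a_i$ for all $i\in[n]$.
\end{definition}

The other two turn one common model of two constraints into a
substitution that $(\RD)$ can use.

\begin{definition}\label{def:no}
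$\sys$ is \emph{non-overlapping} if $\phi\models\exists\vy.\psi$ for
each pair of constraints such that $\phi\wedge\psi$ is satisfiable.
\end{definition}

\begin{definition}\label{def:fvi}
$\sys$ has the \emph{fvi property} if, for each pair of constraints:
\begin{enumerate}
\item[(a)] $\Sk(\phi,\psi)$ is finite, and each of its members sends
every tuple $\vy_j$ to one of the tuples $\vx_i$;
\item[(b)] if $\phi\models\exists\vy.\psi$ and
$\nu\models\phi\wedge\psi$, then $\nu(\vy)=\nu(\vy\theta)$ for some
$\theta\in\Sk(\phi,\psi)$.
\end{enumerate}
\end{definition}

Only (a) is displayed in \cite[Definition 5]{IS17}. The paragraph
introducing that definition requires all Skolem functions witnessing
$\phi\models\exists\vy.\psi$ to be given by substitutions, and case
$(\RD)$ in the proof of \cite[Lemma 10]{IS17} uses the fvi property in
this sense. This requirement implies (b): take any Skolem function and
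reset its value at the point $\nu(\vx,\vx_1,\ldots,\vx_n)$ to
$\nu(\vy)$. So (b) assumes nothing beyond the original argument. It
cannot be dropped.

\begin{example}\label{ex:fvi}
In the Herbrand interpretation of a constant $a$ and a unary function
$f$, consider
\[
p(x)\leftarrow\neg\,x\approx a\qquad\qquad
q(x)\leftarrow x\approx a\ \mid\ x\approx f(y),\,q(y).
\]
This system is ranked, non-filtering and non-overlapping, and satisfies
(a). Here \emph{ranked} means that, in each model of a constraint, every
subgoal value is below a goal value in a fixed well-founded order. The
sequent $p(x)\vdash q(x)$ is valid. An $\Strat$-proof of it must start
with $\LU\cdot\RU\cdot\RD$, since neither $(\AX)$ nor $(\ID)$ applies
earlier. But $\Sk(\neg\,x\approx a,\ x\approx f(y))$ is empty, so
$(\RD)$ yields $\emptyset\vdash\emptyset$. This sequent is invalid, and
by Theorem~\ref{thm:sound} below it occurs in no proof.

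Nor is it enough to ask that $\Sk(\phi,\psi)\neq\emptyset$ whenever
$\phi\models\exists\vy.\psi$. On $\{0,1,2\}$, let the boolean function
$E$ hold exactly at $(2,0)$ and $(2,1)$, and $Z_i$ exactly at $i$. The
rules $p_i(x)\leftarrow E(x,y),r_i(y)$ and $r_i(x)\leftarrow Z_i(x)$,
for $i=0,1$, meet this condition and those listed above. The sequent
$p_0(x)\vdash p_1(x)$ is valid, but the same three forced steps give
$r_0(y)\vdash r_1(y)$ or $r_0(y)\vdash\emptyset$, both invalid. \qed
\end{example}

\subsection{Soundness and Completeness}

\noindent{\bf Soundness.} The \emph{weight} of a counterexample $\nu$
to $\Gamma\vdash\Delta$ is the natural number
$\sum_{p(\vx)\in\Gamma}|\nu(\vx)|_p$.

\begin{lemma}\label{lem:weight}
Suppose that the consequent of an inference has a counterexample of
weight $w$. Then the rule is not $(\AX)$, and some antecedent (for
$(\ID)$, the pivot) has a counterexample of weight at most $w$. For
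$(\LU)$, this weight can be taken smaller than $w$.
\end{lemma}

A counterexample of least weight therefore cannot pass through $(\LU)$,
whereas every cycle does.

\begin{theorem}\label{thm:sound}
For any interpretation and any inductive system, every sequent in an
$\RInd$ proof is valid.
\end{theorem}

\noindent{\bf Completeness.} A \emph{round} is a derivation in which
each branch either is closed by $(\AX)$ and has its label in $\Strat$,
or has its label in $\Block$ and ends in an open leaf carrying a valid
basic sequent.

\begin{lemma}\label{lem:round}
If $\sys$ is non-filtering, non-overlapping and has the fvi property,
then every valid basic sequent is the root of a round.
\end{lemma}

Stacking rounds until a basic sequent repeats gives the main theorem.

\begin{theorem}\label{thm:complete}
In any interpretation, let $\sys$ be a non-filtering, non-overlapping
inductive system with the fvi property. If
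$\sem{p}\subseteq\bigcup_{i=1}^k\sem{q_i}$, then
$p(\vx)\vdash q_1(\vx),\ldots,q_k(\vx)$ has an $\Strat$-proof in
$\RInd$. If $\sys$ has $N$ predicates, the proof can be chosen with at
most $N2^N$ applications of $(\LU)$ on each branch.
\end{theorem}

This bound leaves finitely many candidate $\Strat$-proofs, up to the
names of variables. Hence proof search decides entailment for these
systems, provided that the side conditions are decidable and the sets
$\Sk(\phi,\psi)$ are computable.

\section{Entailments in Separation Logic}\label{sec:sl}

In this section variables range over a countably infinite set $L$ of
locations, and there are no function symbols. A \emph{heap} is a finite
partial map $L\rightharpoonup L^d$, for a fixed $d\geq1$. Constraints
are evaluated at pairs $(\nu,h)$. They are built from equalities, $\emp$
(the heap is empty) and $x\mapsto(y_1,\ldots,y_d)$ (the heap is this one
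cell), using boolean connectives and $*$. The formula $\phi*\psi$ holds
if the heap is the disjoint union of a model of $\phi$ and a model of
$\psi$. The empty separating conjunction is $\emp$.

Bodies and left-hand sides are now multisets, read as separating
conjunctions, and $\sem{p}$ consists of pairs $(a,h)$. The system
$\RIndsl$ of \cite{IS17} uses $*$ in place of $\wedge$ in $(\RU)$,
$(\RD)$, $(\SP)$ and $(\AX)$. We keep the names of the rules, and use no
padding.

\begin{theorem}\label{thm:slsound}
For any inductive system with Separation Logic constraints, every
sequent in an $\RIndsl$ proof is valid.
\end{theorem}

Completeness in \cite{IS17} concerns a stronger form of entailment, in
which both sides must decompose the heap along the same tree. The
underlying coverage trees are not defined there. Following their use, we
take them to be finite ordered trees labelled with pairwise disjoint
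heaps. Let $h\langle t_1,\ldots,t_n\rangle$ be the tree with root label
$h$ and subtrees $t_1,\ldots,t_n$. The sets $\usem{p}$ are the least
ones such that, for each rule \eqref{eq:rule}, we have
$(\nu(\vx),h\langle t_1,\ldots,t_n\rangle)\in\usem{p}$ whenever
$\nu,h\models\phi$, each $(\nu(\vx_i),t_i)$ is in $\usem{p_i}$, and all
labels are pairwise disjoint. These trees are called \emph{unfolding
trees}. A basic sequent is \emph{$\mathsf{u}$-valid} if
$\usem{p}\subseteq\bigcup_i\usem{q_i}$.

Definitions~\ref{def:no} and~\ref{def:fvi} carry over, with models
$(\nu,h)$. Non-filtering now means that, given $(a_i,h_i)\in\sem{p_i}$
with pairwise disjoint heaps, there is a model $(\nu,h)$ of $\phi$ with
$\nu(\vx_i)=a_i$ and $h$ disjoint from $h_i$, for all $i$. We need one
more condition.

\begin{definition}
$\sys$ is \emph{rooted} if every predicate has at least one argument
and, for each rule \eqref{eq:rule} and each model $(\nu,h)$ of $\phi$,
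either an entry of $\nu(\vx)$ lies in the domain of $h$, or
$h=\emptyset$ and $n=0$.
\end{definition}

\begin{theorem}\label{thm:slcomplete}
If $\sys$ is rooted, non-filtering, non-overlapping and has the fvi
property, then every $\mathsf{u}$-valid basic sequent has an
$\Strat$-proof in $\RIndsl$.
\end{theorem}

This is narrower than \cite[Theorem 7]{IS17}, which assumes ranking in
place of rootedness: a rule with subgoals must add to their heaps. With
unfolding trees as above, ranking is not enough.

\begin{example}\label{ex:sl}
The following system is ranked, non-filtering and non-overlapping, and
has the fvi property:
\[
\begin{array}{l@{\qquad}l}
p(x)\leftarrow x\mapsto(y,z),\,r(y),\,s(z) &
r(x)\leftarrow\neg\emp*\neg\emp\\
q(x)\leftarrow x\mapsto(z,y),\,r(y),\,s(z) &
s(x)\leftarrow\neg\emp*\neg\emp\ \mid\ \emp.
\end{array}
\]
Since $r$ and $s$ ignore their arguments, $p(x)\vdash q(x)$ is
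$\mathsf{u}$-valid. An $\Strat$-proof of it contains only valid
sequents, so its first three steps lead to
$r(y),s(z)\vdash r(z)*s(y)$. Only $(\SP)$ can decompose this right-hand
side, and it produces $r(y)\vdash\emptyset$ or $s(z)\vdash r(z)$, both
invalid. While the right-hand side is unchanged, $(\AX)$ fails because
$r(z)$ never occurs on the left, and $(\ID)$ fails because the system is
not recursive. Hence there is no $\Strat$-proof. \qed
\end{example}

\section{Conclusions}

For non-filtering, non-overlapping systems with the fvi property,
$\RInd$ is complete because valid basic sequents reduce to valid basic
sequents, of which there are finitely many up to renaming. All three
restrictions serve one step, the application of $(\RD)$, and no ranking
of the domain is needed. In Separation Logic the same construction
proves the $\mathsf{u}$-valid entailments of such systems, if they are
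also rooted.

\appendix
\section{Additional Material}

\subsection{Proof of Lemma \ref{lem:weight}}

Let $\nu$ be the counterexample. The side condition of $(\AX)$ excludes
that rule. For $(\RU)$ and $(\RI)$, $\nu$ itself refutes an antecedent,
whose left-hand side is unchanged. The other cases are as follows.

\begin{description}
\item[$(\LU)$] Take the rule instance at the root of a smallest tree
generating $p(\nu(\vx))$, and give the fresh variables their values in
that instance. This refutes the corresponding antecedent. The weight
drops, because $\sum_i|\nu(\vx_i)|_{p_i}<|\nu(\vx)|_p$.

\item[$(\RD)$] For $\theta\in S_j$ we have $\nu\models\psi_j\theta$.
So $\nu\models\Q_j\theta$ would give
$\nu\models\exists\vy_j.\,\psi_j\wedge\Q_j$. Hence $\nu$ refutes the
antecedent, with the same weight.

\item[$(\SP)$] For each $\ell$, choose $f(\ell)$ such that $\nu$
falsifies $q^\ell_{f(\ell)}(\vx_{f(\ell)})$. Then $\nu$ refutes $A(f,i)$
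for every $i$, with weight at most $w$.

\item[$(\ID)$] The valuation $\nu\circ\theta$ refutes the pivot, with
the same weight. \qed
\end{description}

\subsection{Proof of Theorem \ref{thm:sound}}

Suppose that some vertex of a proof has a counterexample. Let $w$ be the
least weight of a counterexample at any vertex, and call a vertex
\emph{critical} if it has one of weight $w$. By Lemma~\ref{lem:weight},
the rule at a critical vertex is neither $(\AX)$ nor $(\LU)$. If it is
$(\ID)$, the pivot is critical, and otherwise some child is critical.

Start at a critical vertex $v$ of least depth and follow critical
children to a leaf $v'$, which must be closed by $(\ID)$. Its pivot is a
critical ancestor of $v'$. By the choice of $v$, the pivot lies on the
path from $v$ to $v'$. This path of critical vertices therefore contains
an application of $(\LU)$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:round}}

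\noindent{\bf Unfold.} Apply $(\LU)$ to the given sequent. Consider an
antecedent, with left-hand side $\phi,\Gamma$, where
$\Gamma=\{p_1(\vx_1),\ldots,p_n(\vx_n)\}$. If $\phi$ is unsatisfiable,
close it by $(\AX)$. Otherwise apply $(\RU)$ to each atom on the right,
obtaining
\begin{equation}\label{eq:unfolded}
\phi,\Gamma\vdash\{\exists\vy_j\,.\,\psi_j\wedge\Q_j\mid j\in[m]\}.
\end{equation}
This sequent is valid, since each predicate is equivalent to the
disjunction of its quantified bodies.

\medskip\noindent{\bf Reduce.} Let $J$ be the set of $j$ such that
$\phi\wedge\psi_j$ is satisfiable. For $j\in J$, non-overlapping gives
$\phi\models\exists\vy_j.\psi_j$. Moreover $\phi$ has a model, and this
model falsifies $\exists\vy_j.\psi_j$ for all $j\notin J$. So $(\RD)$
applies, with the antecedent
\begin{equation}\label{eq:reduced}
\Gamma\vdash\{\Q_j\theta\mid j\in J,\ \theta\in\Sk(\phi,\psi_j)\}.
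\end{equation}
By Definition~\ref{def:fvi}(a), this sequent is finite and each atom in
it has one of $\vx_1,\ldots,\vx_n$ as its tuple of arguments.

To see that \eqref{eq:reduced} is valid, let $\nu$ satisfy $\Gamma$.
Only the values $\nu(\vx_i)$ matter, so by non-filtering we may assume
that $\nu\models\phi$. Since \eqref{eq:unfolded} is valid, we may then
change $\nu$ on some $\vy_j$ so that $\nu\models\psi_j\wedge\Q_j$. Thus
$j\in J$, and Definition~\ref{def:fvi}(b) gives
$\theta\in\Sk(\phi,\psi_j)$ with $\nu(\vy_j)=\nu(\vy_j\theta)$. Hence
$\nu\models\Q_j\theta$.

If $n=0$, then \eqref{eq:reduced} is valid and contains no atoms. It is
therefore $\emptyset\vdash\top$, and we close it by $(\AX)$.

\medskip\noindent{\bf Split.} If $n\geq1$, apply $(\RI)$ as long as
possible, and then pad. Each antecedent of $(\RI)$ drops a conjunct on
the right, so this process terminates and preserves validity. Every
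resulting sequent has the form \eqref{eq:split}.

Fix one of them. For each $f:[k]\to[n]$, some $A(f,i)$ is valid.
Otherwise, choose a counterexample $\nu_i$ to $A(f,i)$ for every $i$.
The tuples $\vx_i$ are disjoint, so some $\nu$ agrees with $\nu_i$ on
$\vx_i$ for all $i$. This $\nu$ satisfies $\Gamma$ and, for each $\ell$,
falsifies conjunct number $f(\ell)$ of the $\ell$-th conjunction. This
contradicts the validity of \eqref{eq:split}.

We can therefore apply $(\SP)$ with valid antecedents. Close those that
contain a universal atom by $\RU\cdot\AX$. The others are valid basic
sequents, and we leave them open. The open branches have labels in
$\Block$. The closed ones have labels in $\LU\cdot\AX$,
$\Block\cdot\AX$ or $\Block\cdot\RU\cdot\AX$, hence in $\Strat$. \qed

\subsection{Proof of Theorem \ref{thm:complete}}\label{app:complete}

Call $(p,\{q_1,\ldots,q_k\})$ the \emph{type} of the basic sequent
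$p(\vx)\vdash q_1(\vx),\ldots,q_k(\vx)$. There are at most $N2^N$ types,
and sequents of the same type differ by an injective renaming.

Start with the given sequent as an open leaf, and treat each open leaf
as follows. If an earlier round on its branch has a root of the same
type, close the leaf by $(\ID)$, with that root as pivot. This is
allowed, since $(\LU)$ is applied at that root. Otherwise, attach the
round constructed in Lemma~\ref{lem:round}. Every open leaf remains a
valid basic sequent.

The rounds on a branch have roots of distinct types, so there are at
most $N2^N$ of them, each applying $(\LU)$ once. As rounds are finite,
the construction ends with a proof. Its branches have labels in
$\Block^*\cdot\ID$ or $\Block^*\cdot\Strat$, and both languages are
contained in $\Strat$. \qed

\subsection{Proof of Theorem \ref{thm:slsound}}

Take a counterexample to consist of a valuation $\nu$ and pairwise
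disjoint heaps $h_\gamma$, for $\gamma\in\Gamma$, such that
$\nu,h_\gamma\models\gamma$ and the union of the heaps satisfies no
member of $\Delta$. Its weight is the sum of $|(\nu(\vx),h_\gamma)|_p$
over the atoms $\gamma=p(\vx)$ of $\Gamma$.

The proof of Lemma~\ref{lem:weight} applies, with the heaps handled as
follows. For $(\RU)$, $(\RI)$ and $(\ID)$, keep them. For $(\LU)$,
divide the heap of the unfolded atom as in its smallest generating
tree. For $(\RD)$, discard $h_\phi$. That heap satisfies
$\psi_j\theta$, so if the remainder satisfied $\Q_j\theta$, the whole
would satisfy $\exists\vy_j.\,\psi_j*\Q_j$. For $(\SP)$, let $h_i$ be
the heap of $p_i(\vx_i)$. For each $\ell$ there is an index $i=f(\ell)$
with $(\nu(\vx_i),h_i)\notin\sem{q_i^\ell}$, and then $(\nu,h_i)$
refutes $A(f,i)$ for every $i$. The proof of Theorem~\ref{thm:sound} now
applies unchanged. \qed

\subsection{Proof of Theorem \ref{thm:slcomplete}}

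By the construction in \S\ref{app:complete}, it suffices to prove
Lemma~\ref{lem:round} with $\mathsf{u}$-validity in place of validity.
Let $p(\vx)\vdash\Delta$ be $\mathsf{u}$-valid. Unfold as before, and
consider the branch of a rule \eqref{eq:rule} with $\phi$ satisfiable.
Apply $(\RD)$ with the same $J$, keeping only the substitutions that map
the subgoal tuples of $\psi_j$ bijectively onto $\vx_1,\ldots,\vx_n$.
The right-hand side becomes
\[
\{q_1^\ell(\vx_1)*\cdots*q_n^\ell(\vx_n)\mid\ell\in[k]\}.
\]

\noindent{\bf Claim.} Let $(a_i,t_i)\in\usem{p_i}$ for $i\in[n]$, with
no location occurring in two of these pairs. Then there is $\ell$ such
that $(a_i,t_i)\in\usem{q_i^\ell}$ for all $i$.

\medskip
Non-filtering gives a model $(\nu,h)$ of $\phi$ with $\nu(\vx_i)=a_i$
and $(\nu(\vx),h\langle t_1,\ldots,t_n\rangle)\in\usem{p}$. This pair
also belongs to $\usem{q}$ for some $q(\vx)\in\Delta$. So $q$ has a rule
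with body $\psi,r_1(\vy_1),\ldots,r_n(\vy_n)$, and we can choose $\nu$
on the $\vy_i$ so that $\nu,h\models\psi$ and
$(\nu(\vy_i),t_i)\in\usem{r_i}$ for all $i$.

Non-overlapping and the fvi property give $\theta\in\Sk(\phi,\psi)$ and
$\sigma:[n]\to[n]$ with $\vy_i\theta=\vx_{\sigma(i)}$ and
$\nu(\vy_i)=a_{\sigma(i)}$. Applied to the pair $(\psi,\phi)$, they show
that every $a_i$ is among the tuples $\nu(\vy_j)$. The $a_i$ are
non-empty and share no location, so they are distinct. Hence $\sigma$ is
onto. It is thus a permutation, and $\theta$ was kept.

Suppose that $t_i$ is not the single vertex labelled $\emptyset$. By
rootedness, an entry of $\nu(\vy_i)=a_{\sigma(i)}$ occurs in $t_i$,
which forces $\sigma(i)=i$. So all indices moved by $\sigma$ carry the
same tree, and $t_{\sigma(i)}=t_i$ for every $i$. Therefore
$(a_{\sigma(i)},t_{\sigma(i)})\in\usem{r_i}$ for all $i$, and the
formula $r_1(\vx_{\sigma(1)})*\cdots*r_n(\vx_{\sigma(n)})$ proves the
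claim.

\medskip
If $n=0$, the claim shows that $\emp$ occurs on the right, and $(\AX)$
applies. Let $n\geq1$, and suppose that for some $f:[k]\to[n]$ no
$A(f,i)$ is $\mathsf{u}$-valid. For each $i$, choose
\[
(a_i,t_i)\in\usem{p_i}\setminus
\textstyle\bigcup_{f(\ell)=i}\usem{q_i^\ell}.
\]
Permutations of $L$ preserve all constraints, hence all the sets
$\usem{\cdot}$. Since $L$ is infinite, we may rename these pairs
separately so that no two share a location. The index $\ell$ given by
the claim then yields a contradiction at $i=f(\ell)$. So $(\SP)$ can be
applied with $\mathsf{u}$-valid antecedents, which completes the round.
\qed

\end{document}
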